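\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{With Three or More Treatments, Bregman Balancing Weights\\ Can Only Target Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two treatments, minimizing a suitable Bregman distance under balance constraints gives weights that are consistent under a logit model for the average treatment effect, the overlap effect, or many other estimands. We ask which estimands can be reached in this way under a multinomial logit model with three or more treatments. We allow any separable distance, any linear constraints, and any analytic function of the propensity scores as the tilt that defines the target population. Unless there are as many constraints as covariate values, the tilt must be a weighted geometric mean. With $d$ binary covariates, the average treatment effect therefore needs $d+1$ constraints for two treatments and at least $2^d$ for three, and this bound is sharp up to a term linear in $d$. We also determine all tilts for which the covariate balancing propensity score equations never have two solutions. For the average treatment effect with three treatments, these equations always have a solution under positivity, but finding one is PPAD-hard.
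\end{abstract}

\section{Introduction}

Observational studies often compare more than two treatments, such as several drugs or several surgical procedures. To remove confounding, every treatment group must be weighted toward one common population. The generalized propensity score (Imbens, 2000) supplies such weights, and it is usually modeled by a multinomial logit. The common population is specified by a tilting function of the propensity scores (Li and Li, 2019). A constant tilt gives the average treatment effect (ATE), and the harmonic mean gives the generalized overlap weights.

With two treatments there are many ways to make the weights balance the sample exactly. They include entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017), the covariate balancing propensity score, or CBPS (Imai and Ratkovic, 2014), calibration (Chan et al., 2016), and overlap weights (Li et al., 2018). Zhao (2019) attaches a tailored loss function to each member of a family of estimands. Josey et al.\ (2021) express these methods as Bregman projections onto linear constraints. In their framework the shifted relative entropy yields the ATE and the binary relative entropy yields the overlap effect, both under the same logit model. They propose extending the framework to multivalued treatments by enlarging the constraint matrix.

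Some difficulties with multivalued treatments have been noticed. Li and Li (2019) point out that their overlap weights do not inherit exact balance from the binary case. Xu and Tan (2022) observe that the multivalued CBPS equations of Imai and Ratkovic (2014, Section 4.1) cannot in general be converted into a loss function. They obtain a convex method by fitting a separate multinomial model for each treatment, which splits each weight into several separately calibrated parts. These observations concern particular estimating equations. They leave open whether another distance, additional constraints, or another target population would restore the binary theory.

We answer this question. Theorem \ref{rigid} shows that the only tilts a Bregman projection can reach, short of one constraint per covariate value, are weighted geometric means of the propensity scores. The binary case of this tilt belongs to Zhao's family, and Wang (2026) derives it for two-sided entropy balancing. With two treatments it is one choice among infinitely many, whereas with three it is forced. One might instead give up convexity and solve the balance equations directly. Theorem \ref{unique} identifies every tilt for which the solution is always unique. Theorem \ref{hard} shows that solving the three-treatment CBPS equations is at least as hard as computing a Nash equilibrium.

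Section \ref{background} fixes notation. Section \ref{bregman} classifies the targets of Bregman projections. Section \ref{cbps} treats the balance equations, and Section \ref{example} gives a small data set on which they have three solutions. Section \ref{discussion} discusses scope and limitations. Proofs are in the Appendix.

\section{Background and Preliminaries}\label{background}

\subsection{Notation and Potential Outcomes}

We observe $n$ independent copies of $(X,Z,Y)$, where $X$ denotes covariates, $Z\in\{1,\dots,K\}$ is the treatment, and $Y=Y(Z)$ is the outcome. The balance functions form a vector $c(X)\in\R^m$ whose first entry is $1$. Write $\pi_k(X)=\Pr\{Z=k\mid X\}$, and let $e_k$ denote a coordinate vector.

\begin{assumption}[Ignorability and Positivity]\label{ign}
The potential outcomes are independent of $Z$ given $X$, and $\pi_k(X)>0$ for all $k$.
\end{assumption}

The multinomial logit model is
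\begin{equation}\label{logit}
\pi_k(x;B)=\frac{e^{\eta_k}}{\sum_l e^{\eta_l}},\qquad \eta=B^Tc(x),\qquad B=(\beta_1,\dots,\beta_K)\in\R^{m\times K}.
\end{equation}
Adding one vector to every column of $B$ does not change the model. When counting solutions we identify matrices that differ in this way.

\subsection{Tilts and Weighting Estimators}

A \emph{tilt} is a positive real-analytic function $\omega$ on the open probability simplex. The estimands it defines, and their estimators based on weights $p_i$, are
\begin{equation}\label{est}
\theta_k(\omega)=\frac{\E[\omega(\pi(X))Y(k)]}{\E[\omega(\pi(X))]},\qquad
\hat\theta_k=\frac{\sum_{i:Z_i=k}p_iY_i}{\sum_{i:Z_i=1}p_i}.
\end{equation}
When the intercept is balanced, it does not matter which group appears in the denominator. The ATE corresponds to $\omega=\sum_k\pi_k=1$, and the generalized overlap weights to $\omega=(\sum_k1/\pi_k)^{-1}$. The \emph{geometric tilts} are
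\[
\omega_\alpha(\pi)=\prod_{k=1}^K\pi_k^{\alpha_k},\qquad \alpha_k\ge0,\quad \sum_k\alpha_k=1.
\]
The choice $\alpha=e_k$ gives effects among the recipients of treatment $k$.

We extend every tilt to the positive orthant so that it is homogeneous of degree one, and define
\[
h(\eta)=\log\omega(e^{\eta_1},\dots,e^{\eta_K}),\qquad t_k(\eta)=h(\eta)-\eta_k,\qquad w_k(\eta)=e^{t_k(\eta)}.
\]
Under (\ref{logit}), $w_k=\omega(\pi)/\pi_k$ is the weight that carries group $k$ to the target population. The entries of $\nabla h$ sum to one, and $\omega\propto\omega_\alpha$ exactly when $\nabla h\equiv\alpha$.

\section{Bregman Distances for Multiple Treatments}\label{bregman}

\subsection{Definition}

For each treatment $k$ and covariate value $x$, fix a continuously differentiable, strictly convex function $f_{k,x}$ on an open interval, a sampling weight $q_{k,x}$ in that interval, and vectors $a_k(x),b_k(x)\in\R^r$. Let
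\[
D_{k,x}(p)=f_{k,x}(p)-f_{k,x}(q_{k,x})-f'_{k,x}(q_{k,x})(p-q_{k,x}).
\]
A \emph{Bregman program with $r$ constraints} is the problem
\begin{equation}\label{primal}
\text{minimize }\sum_{i=1}^nD_{Z_i,X_i}(p_i)\quad\text{subject to}\quad\sum_{i=1}^n\big[p_i\,a_{Z_i}(X_i)-b_{Z_i}(X_i)\big]=0.
\end{equation}
This includes all the balancing programs of Josey et al.\ (2021). The distance may vary with the treatment and the covariates, and the constraints need not be related to $c$.

Let $\mathcal X$ be a set of $N\ge2$ covariate values with distinct vectors $c(x)$. Given $B$ and a distribution $\nu$ with support $\mathcal X$, the population version of (\ref{primal}) replaces the sums by expectations. Its unknowns are the numbers $p_k(x)$. We say that the program \emph{targets} $\omega$ if, for all such $B$ and $\nu$, the population solution lies in the open domains of the $f_{k,x}$ and equals
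\begin{equation}\label{target}
p_k(x)=\kappa\,w_k(B^Tc(x))\quad\text{for some }\kappa=\kappa(B,\nu)>0.
\end{equation}
Condition (\ref{target}) is Fisher consistency under the logit model. It holds exactly when the population value of each $\hat\theta_k$ is $\theta_k(\omega)$ for all outcome regressions. Its binary form appears in Remark 3 of the arXiv version of Josey et al.

For $K=2$, every tilt with $\nabla h>0$ can be targeted with $m$ constraints. This is the primal form of the construction in Zhao (2019). Indeed, $w_1$ strictly decreases and $w_2$ strictly increases in $s=\eta_1-\eta_2$. We may therefore take $f_k'(w_k(s))=(-1)^ks$, $q_k=w_k(0)$, $a_k=(-1)^kc$ and $b_k=0$.

\subsection{Balancing Weights for Geometric Tilts}

For any $K$ and any $\alpha$ with positive entries, consider the program
\begin{equation}\label{geo}
\begin{split}
\text{minimize}&\quad\sum_{i=1}^n\alpha_{Z_i}(p_i\log p_i-p_i+1)\\
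\text{subject to}&\quad\sum_{i:Z_i=1}p_ic(X_i)=\dots=\sum_{i:Z_i=K}p_ic(X_i).
\end{split}
\end{equation}
The usual binary arguments show that it is doubly robust.

\begin{prop}\label{dr}
Program (\ref{geo}) targets $\omega_\alpha$. Suppose further that Assumption \ref{ign} holds, $c(X)$ is bounded, $\E[c(X)c(X)^T]$ is nonsingular, and $\E|Y(k)|<\infty$ for all $k$. Then (\ref{geo}) has a positive solution with probability tending to one, and:
\begin{enumerate}
\item if (\ref{logit}) holds, then $\hat\theta_k\to_p\theta_k(\omega_\alpha)$;
\item if $\E[Y(k)\mid X]=c(X)^T\zeta+\tau_k$ for all $k$, then $\hat\theta_j-\hat\theta_k\to_p\tau_j-\tau_k$.
\end{enumerate}
\end{prop}

\subsection{No Other Tilt Can Be Targeted}

\begin{theorem}\label{rigid}
Let $K\ge3$, and suppose a Bregman program with $r<N$ constraints targets $\omega$.
\begin{enumerate}
\item Then $\omega\propto\omega_\alpha$, where $\alpha$ either has positive entries or is a coordinate vector.
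\item If the constraints only compare the weighted groups with one another, in the sense that $\sum_ka_k(x)=0$ for all $x$, then $\alpha$ has positive entries and the distance is a relative entropy:
\[
D_{k,x}(p)=\sigma(x)\,\alpha_k\big[p\log(p/q_{k,x})-p+q_{k,x}\big]\quad\text{for some }\sigma(x)>0.
\]
\end{enumerate}
Conversely, every tilt in part 1 is targeted by a program with $(K-1)m$ constraints.
\end{theorem}

\begin{corollary}\label{ate}
Let $K\ge3$. A Bregman program that targets the ATE or the generalized overlap tilt has at least $N$ constraints, even if (\ref{target}) is required only for $B$ in some nonempty open set. For the ATE, $N+(K-1)m$ constraints suffice.
\end{corollary}

For a main-effects model in $d$ binary covariates, $m=d+1$ and $N=2^d$. If $c$ takes infinitely many values, we may apply the corollary to any $N$ of them, so no finite list of constraints works for all covariate distributions. In particular, consider calibrating each group to the pooled sample. Whatever separable distance and finite set of features are used, this is not Fisher consistent for the ATE over the multinomial logit model.

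\section{Relationship with Covariate Balancing Propensity Scores}\label{cbps}

\subsection{Uniqueness}

A \emph{design} is a finite set $\mathcal C\subset\{1\}\times\R^{m-1}$ that spans $\R^m$, together with positive masses $n_k(c)$ for all $c\in\mathcal C$ and all $k$. The masses may be sample counts or population probabilities. The balance equations for a tilt $\omega$ are
\begin{equation}\label{bal}
M_1(B)=\dots=M_K(B),\qquad M_k(B)=\sum_{c\in\mathcal C}n_k(c)\,w_k(B^Tc)\,c.
\end{equation}
For $\omega=1$ these are the exactly identified CBPS equations.

\begin{theorem}\label{unique}
Let $K\ge3$. Equations (\ref{bal}) have at most one solution for every design if and only if one of the following holds:
\begin{enumerate}
\item $\omega$ is proportional to a geometric tilt;
\item the homogeneous extension of $\omega$ depends on only two of its arguments and is nondecreasing in both.
\end{enumerate}
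For any other tilt, some design with $m=2K-1$ has two solutions.
\end{theorem}

In the second case the equations separate into a binary problem followed by entropy balancing of the remaining groups. Up to scale, the only tilt that treats the groups symmetrically and guarantees uniqueness is $(\pi_1\cdots\pi_K)^{1/K}$.

\begin{remark}
If the masses follow (\ref{logit}) exactly, with coefficient $B^*$, then $B^*$ is the only solution for every tilt. To see this, normalize the columns of $B$ and $B^*$ to sum to zero and put $\delta=(B-B^*)^Tc$. Then $\sum_k(\beta_k-\beta_k^*)^TM_k(B)$ is a positive combination of the quantities $\sum_k\delta_k(e^{-\delta_k}-1)$, so it vanishes only at $B=B^*$. Multiple solutions thus arise when the model does not fit, which is when a doubly robust estimator relies on balance.
\end{remark}

\subsection{Computational Complexity}

The class PPAD (Papadimitriou, 1994) captures search problems whose solutions are guaranteed by Brouwer's fixed point theorem. A polynomial-time algorithm for a PPAD-hard problem would give one for Nash equilibria (Daskalakis et al., 2009).

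\begin{theorem}\label{hard}
Let $\omega=1$.
\begin{enumerate}
\item Equations (\ref{bal}) have a solution for every design.
\item For $K=3$, the following problem is PPAD-hard. Given a sample with rational covariates whose counts form a design, find a rational $B$ such that $\|M_j(B)-M_k(B)\|_\infty\le1$ for all $j,k$.
\item For some absolute constant $C_0$, part 2 remains true when the covariates are bounded by $C_0$, each unit has at most two nonzero covariates besides the intercept, and all empirical propensities $n_k(c)/\sum_ln_l(c)$ are at least $1/C_0$.
\end{enumerate}
\end{theorem}

The tolerance asks the averages $M_k/n$ to agree within $1/n$. With two treatments the same equations describe the minimum of a smooth convex function. With three, no reformulation of them, separable or not, can be solved in polynomial time unless every problem in PPAD can.

\section{Illustrative Example}\label{example}

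Take $K=3$, $\omega=1$, $x\in\R^3$ and $c(x)=(1,x_2-x_1,x_3-x_1)$. The sample has nine covariate values. At each of the three permutations of $(1,0,0)$, group $k$ has $300$ units if $x_k=0$ and one unit otherwise. At each of the six permutations of $(5,3,0)$, group $k$ has $300$ units if $x_k=3$ and one unit otherwise.

Consider fitted scores $\pi_k\propto z^{x_k}$ with $z>0$, which belong to (\ref{logit}). By symmetry the three groups have equal total weight. Symmetry also shows that their weighted covariate means all vanish as soon as
\[
F(z)=\sum_xn_1(x)\frac{x_2+x_3-2x_1}{\pi_1(x)}=(z+2)\Big(600-\frac2z\Big)+(1+z^3+z^5)\Big(16-\frac{600}{z^3}-\frac{14}{z^5}\Big)
\]
is zero. Now $F(1)=0$, $F(3/2)\approx137$, $F(2)\approx-41$ and $F(3)\approx1295$. The CBPS equations therefore have at least three solutions. The root $z=1$ shows that the unweighted means were already balanced. Program (\ref{geo}) accordingly returns equal weights, while the other two CBPS solutions do not.

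\section{Discussion}\label{discussion}

With two treatments, an analyst can choose a target population and then find a Bregman distance to match it. With three or more, the multinomial logit model leaves only the geometric tilts. For these, program (\ref{geo}) retains convexity, exact balance and double robustness.

Theorem \ref{rigid} concerns a single projection with one weight per unit, whose distance and constraints are fixed in advance. An analyst who wants the ATE must give up one of these features or change the model. Xu and Tan (2022) use several components per unit. One may also estimate the sampling weights first and then project. Alternatively, $f(p)=-\log p$ with $q=K$ and the constraints of (\ref{geo}) gives $1/p_k=1/K-c^T\lambda_k$ with $\sum_k\lambda_k=0$. These are the ATE weights under a linear probability model.

Our results have several limitations. The classifications cover analytic tilts that depend only on the propensity scores. They do not cover the tilt $\min_k\pi_k$, or tilts whose shape depends on the covariate distribution. Theorem \ref{hard} is a worst-case statement in which $m$ grows with $n$ and $C_0$ is very large. It does not say how often a numerical solver fails on typical data. We leave open whether the balance equations are hard for every tilt excluded by Theorem \ref{unique}.

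\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition \ref{dr}}

Positive feasible weights solve (\ref{geo}), or its population version, exactly when $\alpha_k\log p=c^T\lambda_k$ in group $k$ for some vectors with $\sum_k\lambda_k=0$. Under (\ref{logit}), the weights $w_k=\exp\{c^T(B\alpha-\beta_k)\}$ have this form. They are feasible in the population because $\pi_kw_k=\omega_\alpha$ for every $k$. Hence the program targets $\omega_\alpha$.

Next consider $G_n(\gamma)=n^{-1}\sum_i\alpha_{Z_i}\exp\{c(X_i)^T\gamma_{Z_i}\}$ on the subspace $\sum_k\alpha_k\gamma_k=0$. Its first-order condition says that the weights $p_i=\exp\{c(X_i)^T\gamma_{Z_i}\}$ are feasible, so any minimizer solves (\ref{geo}).

The expectation $G$ of $G_n$ is strictly convex. For nonzero $\gamma$ in the subspace, some $c(X)^T\gamma_k$ is positive with positive probability. By positivity, $G(u\gamma)\to\infty$ as $u\to\infty$. Thus $G$ has a unique minimizer $\gamma^*$. Since $G_n\to G$ uniformly on compact sets, convexity implies that a minimizer $\hat\gamma$ exists with probability tending to one and that $\hat\gamma\to_p\gamma^*$. By the uniform law of large numbers, the weighted averages in (\ref{est}) converge to their population values at $\gamma^*$.

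Under (\ref{logit}) we have $\gamma_k^*=B\alpha-\beta_k$, which gives part 1. In part 2, exact balance cancels $c^T\zeta$ from $\hat\theta_j-\hat\theta_k$. The weighted residuals converge to zero because they have mean zero given $(X,Z)$. \qed

\subsection{Proof of Theorem \ref{rigid} and Corollary \ref{ate}}

Write $\varphi_{k,x}=D'_{k,x}$, which is continuous and strictly increasing. Put
\[
\eta_x=B^Tc(x),\qquad \bar a_x=\sum_ka_k(x),\qquad \Phi_x(\kappa,\eta)=\sum_k\varphi_{k,x}(\kappa w_k(\eta)).
\]
The first lemma removes the unknown factor $\kappa(B,\nu)$. The second produces polynomials from a shortage of constraints. The third deduces that $h$ itself is a polynomial.

\begin{lemma}\label{scale}
Suppose (\ref{target}) holds for all $\nu$ and all $B$ in a nonempty open convex set $U$. Then there are a nonempty open convex set $U'\subseteq U$ and a constant $\kappa_0>0$ such that:
\begin{enumerate}
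\item[(i)] for each $B\in U'$ there is $\lambda\in\R^r$ with $\varphi_{k,x}(\kappa_0w_k(\eta_x))=a_k(x)^T\lambda$ for all $k,x$;
\item[(ii)] either $\omega$ is linear in $\pi$, or each $\Phi_x(\kappa_0,\eta_x)$ is constant on $U'$.
\end{enumerate}
If every $\bar a_x=0$, we may take $U'=U$, and then $\Phi_x(\kappa_0,\eta_x)=0$.
\end{lemma}

\begin{proof}
Let $\omega_x=\omega(\pi(x;B))$ and $v_x=\sum_k\pi_k(x;B)b_k(x)$. Feasibility and the Lagrange conditions give
\begin{gather}
\sum_x\nu_x(\kappa\omega_x\bar a_x-v_x)=0,\label{feas}\\
\varphi_{k,x}(\kappa w_k(\eta_x))=a_k(x)^T\lambda,\qquad\text{and hence}\qquad\Phi_x(\kappa,\eta_x)=\bar a_x^T\lambda.\label{kkt}
\end{gather}
So (i) follows once we find, for each $B\in U'$, some $\nu$ with $\kappa(B,\nu)=\kappa_0$.

For $x\ne y$ the vectors $c(x)$ and $c(y)$ are linearly independent, so $\eta_x$ and $\eta_y$ can be varied independently. This gives the following fact.
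\begin{quote}
$(*)$ A function on an open convex set that depends on $B$ only through $\eta_x$, and also only through $\eta_y$, is locally constant and hence constant.
\end{quote}

\emph{Case 1: some $\bar a_y=0$.} Since $\Phi_y$ is strictly increasing in $\kappa$, (\ref{kkt}) determines $\kappa$ from $\eta_y$. In particular $\kappa$ does not depend on $\nu$, so (\ref{feas}) gives $\kappa\omega_x\bar a_x=v_x$ for every $x$. Thus $\kappa$ is a function of $\eta_x$ for every $x$, whether or not $\bar a_x=0$. By $(*)$ it equals a constant $\kappa_0$ on $U$. If some $\bar a_x\ne0$, the identity $\kappa_0\omega_x\bar a_x=v_x$ makes $\omega$ linear on an open set, and hence everywhere. Otherwise every $\Phi_x$ vanishes.

\emph{Case 2: no $\bar a_x$ vanishes.} Letting $\nu$ tend to the point mass at $x$ in (\ref{feas}) gives $v_x=\kappa_x\omega_x\bar a_x$, where
\[
\kappa_x=\bar a_x^Tv_x/(\omega_x\,\bar a_x^T\bar a_x)
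\]
is a continuous function of $\eta_x$. Equation (\ref{feas}) becomes
\begin{equation}\label{feas2}
\sum_x\nu_x\omega_x(\kappa-\kappa_x)\bar a_x=0.
\end{equation}

Suppose first that the $\kappa_x$ all agree at each $B\in U$. By $(*)$ their common value is a constant $\kappa_0$. By (\ref{feas2}), $\kappa=\kappa_0$ for $\nu$ near a point mass, so $\kappa_0>0$ and (i) holds. The formula for $\kappa_x$ shows that $\omega$ is linear.

Suppose instead that they do not all agree at some $B_0\in U$. If $\kappa_x\ne\kappa_y$ there, then $\bar a_x$ and $\bar a_y$ are parallel. Otherwise, letting $\nu$ tend to the uniform distribution on $\{x,y\}$ in (\ref{feas2}) would make $\kappa$ converge to both $\kappa_x$ and $\kappa_y$. Every $\kappa_z$ differs from at least one member of an unequal pair. Hence $\bar a_x=\sigma_xu$ for all $x$, with one vector $u$ and nonzero scalars $\sigma_x$. It follows that
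\[
\kappa(B,\nu)=\frac{\sum_x\nu_x\omega_x\sigma_x\kappa_x}{\sum_x\nu_x\omega_x\sigma_x}
\]
whenever the denominator is nonzero.

At $B_0$ this is a ratio of nonproportional linear forms in $\nu$. We can therefore choose a segment $[\nu',\nu'']$ of fully supported distributions on which the denominator does not vanish, and a number $\kappa_0$ with $\kappa(B_0,\nu')<\kappa_0<\kappa(B_0,\nu'')$. These properties persist on a ball $U'$ around $B_0$, and the intermediate value theorem gives (i). Finally, $\Phi_x(\kappa_0,\eta_x)/\sigma_x=u^T\lambda$ does not depend on $x$, so it is constant by $(*)$.
\end{proof}

The next lemma is the classical differencing argument behind the Darmois--Skitovich theorem (see Kagan et al., 1973).

\begin{lemma}\label{ridge}
If continuous functions $G_x$ satisfy $\sum_{x\in\mathcal X}G_x(B^Tc(x))=0$ for all $B$ near $B_0$, then each $G_x$ is a polynomial near $B_0^Tc(x)$.
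\end{lemma}

\begin{proof}
Fix $x$. For each $y\ne x$ choose $d_y$ with $d_y^Tc(y)=0$ and $d_y^Tc(x)=1$. Replacing $B$ by $B+d_yu_y^T$ leaves $\eta_y$ fixed and shifts $\eta_x$ by $u_y$. Applying all $N-1$ of the corresponding difference operators removes every term except $G_x$. So all mixed differences of $G_x$ of order $N-1$ with small increments vanish near $B_0^Tc(x)$. The same holds for mollifications of $G_x$, which are therefore polynomials of degree at most $N-2$ on a fixed ball. Their uniform limit $G_x$ is such a polynomial too.
\end{proof}

We use the theorems of Gordan and Noether (Schinzel, 2000, Section 1.2) in the following form. A subfield of $\C(\eta_1,\dots,\eta_K)$ that contains $\C$ and a nonconstant polynomial, and has transcendence degree one over $\C$, equals $\C(R)$ for some polynomial $R$.

\begin{lemma}\label{alg}
Let $K\ge3$. Suppose that for each $k$ there is a strictly increasing function $\psi_k$ such that $\psi_k\circ t_k$ agrees with a polynomial $Q_k$ on some nonempty open set. Then $h$ is a polynomial.
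\end{lemma}

\begin{proof}
The differentials $dt_k=dh-d\eta_k$ span a space of dimension at least $K-1\ge2$. After relabeling, $dt_1\wedge dt_2\not\equiv0$. In the rest of the proof $k\in\{1,2\}$.

By analyticity $t_k$ is nonconstant on every open set, so $Q_k$ is nonconstant. On the given open set $Q_k$ is constant along level sets of $t_k$. Hence $dt_k\wedge dQ_k=0$ there, and by analyticity everywhere. On a dense open set we may thus write $dt_k=\rho_k\,dQ_k$. In particular $dQ_1\wedge dQ_2\not\equiv0$. Cramer's rule applied to
\[
\rho_1\,dQ_1-\rho_2\,dQ_2=d\eta_2-d\eta_1
\]
shows that $\rho_1$ and $\rho_2$ are rational functions.

Since $dt_k$ is closed, $d\rho_k\wedge dQ_k=0$. By the Jacobian criterion, $\C(Q_k,\rho_k)$ has transcendence degree one, so it equals $\C(R_k)$ for a polynomial $R_k$. We have $dR_1\wedge dR_2\not\equiv0$, so $R_1$ and $R_2$ are algebraically independent. Now $dt_k$ is a rational function of $R_k$ times $dR_k$, and partial fractions give
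\[
dt_k=d[g_k(R_k)]+\Lambda_k,\qquad\Lambda_k=\sum_z\gamma_{kz}\frac{dR_k}{R_k-z},
\]
where $g_k$ is rational and the sum is finite.

We claim that $\Lambda_1=\Lambda_2=0$. Factoring each $R_k-z$ gives $\Lambda_1-\Lambda_2=\sum_P\gamma_P\,dP/P$, summed over pairwise nonproportional irreducible polynomials. This form is also the differential of the rational function $\eta_2-\eta_1-g_1(R_1)+g_2(R_2)$. On a generic complex line the polynomials $P$ have simple, disjoint zeros, and the residue at a zero of $P$ is $\gamma_P$. The derivative of a rational function has zero residues, so every $\gamma_P=0$. Thus $\Lambda_1=\Lambda_2$ is a multiple of both $dR_1$ and $dR_2$, and it must vanish.

After absorbing constants, $h=\eta_1+g_1(R_1)=\eta_2+g_2(R_2)$ on an open set. Write $g_k=u_k/s_k$ in lowest terms. By B\'ezout's identity, $u_k(R_k)$ and $s_k(R_k)$ are coprime. So $s_1(R_1)$ and $s_2(R_2)$ are reduced denominators of the same rational function, and they agree up to a constant factor. Algebraic independence forces both to be constant. Hence $h$ is a polynomial on an open set, and therefore everywhere.
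\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Apply Lemma \ref{scale} on any ball. Since $r<N$, for each $k$ there is a nontrivial relation $\sum_x\gamma_xa_k(x)=0$. By (i),
\[
\sum_x\gamma_x\,\varphi_{k,x}\big(\kappa_0e^{t_k(\eta_x)}\big)=0\quad\text{on }U'.
\]
By Lemma \ref{ridge}, any term with $\gamma_x\ne0$ is locally a polynomial in $\eta_x$. Lemma \ref{alg} then shows that $h$ is a polynomial.

We next show that $\nabla h\ge0$. If $\omega$ is linear, its coefficients are nonnegative and the claim is clear. Otherwise, apply (ii) on arbitrary balls. For a fixed $x$, this gives a dense set of points $\eta$ near each of which $\Phi_x(\kappa_0,\cdot)$ is constant for some $\kappa_0$. Near such a point $h$ is strictly increasing in each $\eta_j$. Indeed, if raising $\eta_j$ did not raise $h$, then no $t_k$ would increase and $t_j$ would decrease, so $\Phi_x$ would decrease. By continuity $\nabla h\ge0$ everywhere.

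The entries of $\nabla h$ are nonnegative polynomials that sum to one. They are bounded, and hence constant, say $\nabla h\equiv\alpha$. If $\omega$ is not linear, strict monotonicity gives $\alpha_k>0$ for all $k$. If $\omega$ is linear, a constant $\nabla h$ forces it to have a single nonzero coefficient. This proves part 1.

For part 2, Lemma \ref{scale} gives $\Phi_x(\kappa_0,\eta)=0$ for all $\eta$, so $\alpha$ is positive by the monotonicity argument above. As $\eta$ varies, $u_k=\alpha_kt_k(\eta)$ ranges over all solutions of $\sum_ku_k=0$. The continuous increasing functions $g_k(u)=\varphi_{k,x}(\kappa_0e^{u/\alpha_k})$ therefore satisfy $\sum_kg_k(u_k)=0$ on this hyperplane. Any three of them satisfy Pexider's equation
\[
g_i(u)+g_j(v)+g_k(-u-v)=\text{constant},
\]
so they are affine with a common slope $\sigma(x)>0$. Since $\varphi_{k,x}(q_{k,x})=0$, we obtain $\varphi_{k,x}(p)=\sigma(x)\alpha_k\log(p/q_{k,x})$. Integration proves part 2.

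For positive $\alpha$, the converse is Proposition \ref{dr}. For $\alpha=e_j$, use the relative entropy with $q=1$, and match each group $k\ne j$ to the unweighted totals of $c$ in group $j$. The weights $\exp\{c^T(\beta_j-\beta_k)\}$ are feasible and satisfy the Lagrange conditions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ate}]
The proof that $h$ is a polynomial used only $r<N$ and one ball of matrices $B$. For the two tilts in question, $h=\pm\log\sum_ke^{\pm\eta_k}$ has a bounded, nonconstant gradient and is not a polynomial.

For the upper bound, take (\ref{geo}) with equal $\alpha_k$ and add the $N$ constraints $\sum_{i:X_i=x}(p_i-K)=0$. The Lagrange conditions become $\log p_k(x)=\lambda_x+c(x)^T\gamma_k$, with arbitrary scalars $\lambda_x$ and $\sum_k\gamma_k=0$. The weights $1/\pi_k(x;B)$ have this form and are feasible in the population.
\end{proof}

\subsection{Proof of Theorem \ref{unique}}

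\emph{Sufficiency.} For a geometric tilt, $w_k=\exp(c^T\gamma_k)$ with $\gamma_k=B\alpha-\beta_k$ and $\sum_k\alpha_k\gamma_k=0$. Here $M_k$ is the gradient of a strictly convex function of $\gamma_k$. Given two solutions, let $\Delta=M_k'-M_k$, which does not depend on $k$. Each $(\gamma_k'-\gamma_k)^T\Delta$ is nonnegative, and it vanishes only if $\gamma_k'=\gamma_k$. The $\alpha$-weighted sum of these numbers is zero. So $\gamma_k'=\gamma_k$ for some $k$, whence $\Delta=0$ and $\gamma_k'=\gamma_k$ for all $k$.

In the second case, say $\omega$ depends on its first two arguments. With $s=\eta_1-\eta_2$, the weight $w_1=\omega(1,e^{-s})$ is nonincreasing, $w_2=\omega(e^s,1)$ is nondecreasing, and $w_2/w_1=e^s$. Thus $n_2(c)w_2-n_1(c)w_1$ is strictly increasing in $s$, and $M_2=M_1$ determines $\beta_1-\beta_2$. For $k\ge3$ we have $w_k=w_1e^{\eta_1-\eta_k}$, so $M_k=M_1$ determines $\beta_1-\beta_k$ in the same way.

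\emph{Necessity.} Suppose no design with $m=2K-1$ has two solutions. Let $E=\{\eta\in\R^K:\sum_k\eta_k=0\}$, which we identify with $\R^{K-1}$. Consider the vectors $c=(1,\eta,\eta')$ with $\eta,\eta'\in E$, and the matrices $B,B'$ defined by $B^Tc=\eta$ and $B'^Tc=\eta'$.

Let $\mathcal W$ be the quotient of $(\R^{2m})^K$ by its diagonal. Let $g_k(c)\in\mathcal W$ be the class of the tuple whose $k$th block is $(w_k(\eta)c,w_k(\eta')c)$ and whose other blocks are zero. Both $B$ and $B'$ solve (\ref{bal}) exactly when $\sum_{k,c}n_k(c)g_k(c)=0$.

If the $g_k(c)$ generated $\mathcal W$ as a convex cone, then so would those with $c$ in some finite spanning set $\mathcal C$. Writing $-\sum_k\sum_{c\in\mathcal C}g_k(c)$ as a nonnegative combination of them would give a design with two solutions. The cone is therefore proper and lies in a half-space. This means that there are affine functions $L_k,L_k'$ on $E\times E$, not all zero, with
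\[
\sum_kL_k=\sum_kL_k'=0,\qquad w_k(\eta)L_k(\eta,\eta')\ge w_k(\eta')L_k'(\eta,\eta').
\]

Put $\delta=\eta'-\eta$. At $\delta=0$ we have $L_k\ge L_k'$, and equality follows by summing over $k$. We may therefore write
\[
L_k'=\ell_k(\eta)+u_k^T\delta,\qquad L_k=L_k'+d_k^T\delta.
\]
Here $\ell_k$ is affine, $u_k,d_k\in E$, and each of these three families sums to zero. The inequality becomes
\begin{equation}\label{sep}
d_k^T\delta\ge\big[e^{t_k(\eta+\delta)-t_k(\eta)}-1\big]\big[\ell_k(\eta)+u_k^T\delta\big]\qquad(\eta,\delta\in E).
\end{equation}
Both sides vanish at $\delta=0$, so their derivatives agree there. Since $\nabla t_k=\nabla h-e_k$ lies in $E$, this gives
\begin{equation}\label{first}
d_k=\ell_k(\eta)\,[\nabla h(\eta)-e_k].
\end{equation}
Note that $\nabla h$ is unchanged by a common shift of the $\eta_k$, so it is determined by its values on $E$.

If $\nabla h\equiv e_k$ for some $k$, the tilt is geometric, so assume otherwise. A nonconstant $\ell_k$ would vanish somewhere. Then (\ref{first}) would give $d_k=0$ and $\nabla h\equiv e_k$. Hence every $\ell_k$ is constant.

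Suppose $\nabla h$ is not constant. Then (\ref{first}) forces $\ell_k=0$ and $d_k=0$ for all $k$. The set $J=\{k:u_k\ne0\}$ is then nonempty, and it has at least two elements because $\sum_ku_k=0$. To second order, (\ref{sep}) reads $[(\nabla h-e_k)^T\delta][u_k^T\delta]\le0$ for all $\delta\in E$. So for each $k\in J$, all values of $\nabla h$ lie on the ray $\{e_k-\sigma u_k:\sigma\ge0\}$. These rays share at least two points and so lie on one line. No line contains three coordinate vectors, so $J=\{j,k\}$ and $u_j=-u_k$. The two rays point in opposite directions and meet in the segment $[e_j,e_k]$. This is the second case of the theorem.

Suppose finally that $\nabla h\equiv\alpha$. We must show that $\alpha\ge0$. With $s=(\alpha-e_k)^T\delta$, inequality (\ref{sep}) reads $\ell_ks\ge(e^s-1)(\ell_k+u_k^T\delta)$. Thus $u_k^T\delta$ is bounded above on the hyperplane $s=1$, which forces $u_k=-\sigma_k(\alpha-e_k)$ for a scalar $\sigma_k$. Therefore
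\[
\sigma_ks(e^s-1)\ge\ell_k(e^s-1-s)\qquad(s\in\R).
\]
Letting $s\to\infty$ gives $\sigma_k\ge0$. If every $\sigma_k$ were zero, then every $\ell_k$ would be nonpositive, hence zero, and all $L_k,L_k'$ would vanish. So $\sum_k\sigma_k>0$, and $\sum_ku_k=0$ gives $\alpha_k=\sigma_k/\sum_l\sigma_l\ge0$. \qed

\subsection{Proof of Theorem \ref{hard}}

Here $w_k(\eta)=\sum_le^{\eta_l-\eta_k}$. Normalize $B$ so that its rows lie in $E$, and write $\|\eta\|=\max_k\eta_k-\min_k\eta_k$.

\paragraph{Existence.} For a vector $\mathbf n$ of positive masses and $\eta\in E$, define
\[
\Gamma_{\mathbf n}(\eta)=\sum_kn_k\eta_kw_k(\eta)=\Big(\sum_le^{\eta_l}\Big)\sum_kn_k\eta_ke^{-\eta_k}.
\]
The first factor is at least one. Also $se^{-s}\le1$ for all $s$, and $\min_k\eta_k\le-\|\eta\|/K$. Hence
\begin{equation}\label{coer}
\Gamma_{\mathbf n}(\eta)/\|\eta\|\to-\infty\quad\text{as }\|\eta\|\to\infty.
\end{equation}
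The inner product of $B$ with the vector field $(M_k-K^{-1}\sum_lM_l)_k$ is
\begin{equation}\label{inner}
\sum_k\beta_k^TM_k(B)=\sum_{c\in\mathcal C}\Gamma_{\mathbf n(c)}(B^Tc).
\end{equation}
Since $\mathcal C$ spans $\R^m$, this is negative on a large sphere. By Brouwer's theorem the field has a zero, which proves part 1.

\paragraph{The source problem.} We reduce from \textsc{Pure-Circuit} (Deligkas et al., 2022). An instance is a circuit, possibly with cycles, in which every node is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{itemize}
\item A NOT gate (one input) or a NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
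\end{itemize}
By their Corollary 2.3, this problem is PPAD-complete even when the graph that joins gate inputs to gate outputs is bipartite and has total degree at most three.

We first pass to a threshold network, in the spirit of the threshold games of Papadimitriou and Peng (2021). Color the two sides of the graph $1$ and $2$. For a PURIFY gate with input $u$ and outputs $v,v'$, replace its edges by $u\to u'$, $u'\to v$ and $u'\to v'$, where $u'$ is a new node of color $3$. Set $\vartheta_v=1/4$ and $\vartheta_{v'}=3/4$, and give all other nodes the threshold $1/2$. In the resulting graph, with node set $V$, adjacent nodes have different colors. Each node has total degree at most three and in-degree $d_v\in\{1,2\}$.

It suffices to find rational numbers $s_v$ such that, with $y_v=4(\cosh s_v-1)\ge0$,
\begin{equation}\label{net}
\sum_{j\to v}y_j\ge\vartheta_v+\tfrac18\ \Rightarrow\ |s_v|\le\tfrac15,\qquad
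\sum_{j\to v}y_j\le\vartheta_v-\tfrac18\ \Rightarrow\ s_v\ge\tfrac23.
\end{equation}
To see this, assign the value $0$ if $|s_v|\le1/5$, in which case $y_v\le1/8$. Assign $1$ if $s_v\ge2/3$, in which case $y_v\ge7/8$. Assign $\bot$ otherwise. Nodes with threshold $1/2$ then obey the NOT and NOR rules. Both outputs of a PURIFY gate negate $u'$ when it is in $\{0,1\}$, so they copy $u$ when $u$ is in $\{0,1\}$. At least one of them is always in $\{0,1\}$, because $y_{u'}\ge3/8$ or $y_{u'}\le5/8$.

\paragraph{The data set.} We use positive integers $L,S,H_0$ and a number $\varepsilon\in(0,1)$. All are absolute constants, chosen in the order $L$, then $(S,\varepsilon)$, then $H_0$. Put
\[
A=4^L,\qquad H=H_0|V|,\qquad T_v=\big\lceil4AL^2/(6d_v+\vartheta_v)\big\rceil\le AL^2.
\]
For each node $v$, list the treatments as $(k_v,k_v',k_v'')$, where $k_v$ is the color of $v$. Take $c=(1,x)$ with $x\in\R^V$, and include the following units.
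\begin{itemize}
\item \emph{Anchor.} At $x=0$, put $H$ units in each group.
\item \emph{Walls.} At $x=Le_v$, put $(S,A,1)$ units in groups $(k_v,k_v',k_v'')$. At $x=-Le_v$, put $(S,1,A)$ units.
\item \emph{Links.} For each edge $j\to v$, take $x=e_j-e_v/L$ if $k_j=k_v'$, and $x=e_j+e_v/L$ if $k_j=k_v''$. There put $T_v$ units in group $k_j$ and one unit in each other group.
\end{itemize}
This is a design with $O(|V|)$ units, and it has the properties in part 3. The state of node $v$ will be determined by the balance between groups $k_v'$ and $k_v''$. The heavy group of an outgoing link is neither of these, so a link influences its head with almost no effect on its tail. This is where the third treatment is used.

Let $B$ satisfy the tolerance in part 2. Denote its intercept row by $\xi_0$ and its other rows by $\xi_v$, and let $M_{k,v}$ be coordinate $v$ of $M_k$. Below, $C$ denotes constants that do not depend on any parameter, and $C_L$ denotes constants that depend only on $L$.

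\paragraph{Step 1: $\|\xi_0\|<\varepsilon$.} The tolerance bounds (\ref{inner}) below by $-\|\xi_0\|-\sum_v\|\xi_v\|$. By (\ref{coer}), each wall and link satisfies $\Gamma_{\mathbf n}(\eta)\le C'-\|\eta\|$, where $C'$ depends only on $L$ and $S$. There are at most $4|V|$ of them, and $\|\xi_0+L\xi_v\|+\|\xi_0-L\xi_v\|\ge2L\|\xi_v\|$. Combining these bounds gives
\[
H\,\Gamma_{(1,1,1)}(\xi_0)+\|\xi_0\|+4C'|V|\ge0.
\]
For nonzero $\eta\in E$ we have $\sum_k\eta_ke^{-\eta_k}=\sum_k\eta_k(e^{-\eta_k}-1)<0$. Together with (\ref{coer}), this gives $\gamma>0$ such that $\Gamma_{(1,1,1)}(\eta)\le-\gamma\|\eta\|$ whenever $\|\eta\|\ge\varepsilon$. The claim follows once $(H_0\gamma-1)\varepsilon>4C'$. Consequently, dropping $\xi_0$ changes any weight by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$.

\paragraph{Step 2: $\|\xi_v\|<2$ for all $v$.} Suppose $R=\max_v\|\xi_v\|\ge2$ is attained at $v$. Let $l$ index the smallest entry of $\xi_v$. Then $w_l(\xi_0+L\xi_v)\ge e^{LR-1}$ and $w_l(\xi_0-L\xi_v)\le3e$. In each group, the counts at the two walls of $v$ differ by a factor of at most $A$. At most three links have a nonzero coordinate $v$, and their weights are at most $3e^{1+2R}$. Since $e^2>4$, for large $L$ we obtain
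\[
M_{l,v}\ge e^{LR-1}-3eA-9AL^2e^{1+2R}>1,
\]
uniformly in $R\ge2$ and in $S$. The same argument for the index $l'$ of the largest entry gives $M_{l',v}<-1$. This contradicts the tolerance.

\paragraph{Step 3: each node carries one number.} Up to a common shift, write $\xi_v=(0,s_v,s_v')$ in the order $(k_v,k_v',k_v'')$. The numbers $s_v$ are rational, and $|s_v|,|s_v'|<2$. The count $S$ does not enter $M_{k_v',v}$, so $|M_{k_v',v}|\le C_L$ by Steps 1 and 2. By the tolerance, $|M_{k_v,v}|\le C_L$ as well. The links contribute at most $C_L$ to this total, so
\[
S\,\big|w_{k_v}(\xi_0+L\xi_v)-w_{k_v}(\xi_0-L\xi_v)\big|\le C_L.
\]
Without $\xi_0$, this difference of weights equals $2\sinh(Ls_v)+2\sinh(Ls_v')$. Therefore
\begin{equation}\label{anti}
|s_v+s_v'|\le C_L(1/S+\varepsilon).
\end{equation}

\paragraph{Step 4: balance implies (\ref{net}).} We compute $(M_{k_v',v}-M_{k_v'',v})/(2AL)$. By Step 1 and (\ref{anti}), we may set $\xi_0=0$ and $s_j'=-s_j$ for all $j$, at a cost of $C_L(1/S+\varepsilon)$.

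Let $W(s)=1+e^s+e^{2s}$. At the wall $Le_v$, groups $k_v'$ and $k_v''$ have weights $W(-Ls_v)$ and $W(Ls_v)$. At the wall $-Le_v$ these weights are exchanged. The walls thus contribute $g_L(s_v)$, where
\[
g_L(s)=W(-Ls)-4^{-L}W(Ls).
\]
On an incoming link $j\to v$, the $T_v$ heavy units have weight
\[
1+2\cosh s_j+O(1/L)=3+y_j/2+O(1/L).
\]
By the choice of sign in the link, they contribute $-T_v/(2AL^2)$ times this weight. The heavy units of outgoing links belong to group $k_v$ and contribute nothing. The remaining link units and the tolerance account for $O(1/(AL))$. Altogether,
\begin{equation}\label{gate}
|g_L(s_v)-\rho_v|\le\frac CL+C_L\Big(\frac1S+\varepsilon\Big),\qquad\rho_v=\frac{6d_v+\sum_{j\to v}y_j}{6d_v+\vartheta_v}.
\end{equation}
Since $|s_j|<2$, we have $y_j<12$ and $\rho_v<3$.

The function $g_L$ is strictly decreasing. As $L\to\infty$ it tends to $\infty$ for $s<0$, and to $1$ for $0<s<\log2$. Both $1/5$ and $2/3$ lie in the latter interval. Choose $L$ so large that Step 2 holds, $C/L<1/800$, $g_L(-1/5)>4$, and both $g_L(1/5)$ and $g_L(2/3)$ are within $1/400$ of $1$. Then choose $S$ and $\varepsilon$ so that the bound in (\ref{gate}) is below $1/400$. Finally choose $H_0$ as in Step 1.

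If $\sum_{j\to v}y_j\ge\vartheta_v+1/8$, then $\rho_v\ge1+1/104$. Hence $g_L(1/5)<g_L(s_v)<g_L(-1/5)$, and $|s_v|<1/5$. If $\sum_{j\to v}y_j\le\vartheta_v-1/8$, then $\rho_v\le1-1/104$. Hence $g_L(s_v)<g_L(2/3)$, and $s_v>2/3$. This is (\ref{net}). The construction and the decoding both take polynomial time, which proves parts 2 and 3. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B}, 78, 673--700.
\item Daskalakis, C., Goldberg, P. W., and Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39, 195--259.
\item Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. \emph{Proc. FOCS 2022}. Numbering follows arXiv:2209.15149.
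\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20, 25--46.
\item Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{J. R. Stat. Soc. B}, 76, 243--263.
\item Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. \emph{Biometrika}, 87, 706--710.
\item Josey, K. P., Juarez-Colunga, E., Yang, F., and Ghosh, D. (2021). A framework for covariate balance using Bregman distances. \emph{Scand. J. Stat.}, 48, 790--816. arXiv:1903.00390.
\item Kagan, A. M., Linnik, Y. V., and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Li, F. and Li, F. (2019). Propensity score weighting for causal inference with multiple treatments. \emph{Ann. Appl. Stat.}, 13, 2389--2415.
\item Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Am. Stat. Assoc.}, 113, 390--400.
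\item Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. \emph{J. Comput. Syst. Sci.}, 48, 498--532.
\item Papadimitriou, C. H. and Peng, B. (2021). Public goods games in directed networks. \emph{Proc. EC 2021}.
\item Schinzel, A. (2000). \emph{Polynomials with Special Regard to Reducibility}. Cambridge University Press.
\item Wang, J. (2026). Overlap calibration weights for optimal treatment comparison. arXiv:2612.22419.
\item Xu, W. and Tan, Z. (2022). High-dimensional model-assisted inference for treatment effects with multi-valued treatments. arXiv:2201.09192.
\item Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Ann. Stat.}, 47, 965--993.
\item Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{J. Causal Inference}, 5(1).
\end{list}

\end{document}
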